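# A SHORT PROOF OF THE CONSISTENCY OF RANKING-BASED VARIABLE SELECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We give a short, self-contained proof of the theorem of Baranowski, Chen and Fryzlewicz (2020) that ranking-based variable selection (RBVS) recovers the important variables with exponentially small error probability. Given $N$ subsample rankings, with $N$ large, RBVS succeeds if the important set heads all of them and each larger candidate set heads fewer than $\sqrt N$. Both conditions follow from union bounds, the second by the counting used in the birthday problem. No auxiliary lemma or binomial tail inequality is needed. The proof also removes one restriction on the parameters, and gives an explicit exponent in the error bound that cannot be increased in general.

*Key words and phrases:* Birthday problem, exchangeability, subsampling, variable ranking, variable selection.

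## 1. Introduction

Let $\mathbf Z_1,\dots,\mathbf Z_n$ be independent and identically distributed (i.i.d.) observations of a vector $(Y,X_1,\dots,X_p)$, consisting of a response and $p$ covariates. The dimension $p$ and the law of this vector may change with $n$. The task is to recover a small set $\mathcal S\subset\{1,\dots,p\}$ of covariates that matter most for $Y$. Importance is measured by population scores $\omega_1,\dots,\omega_p$, for which we have estimators $\hat\omega_1,\dots,\hat\omega_p$ that can be evaluated on any subsample.

**Definition 1.** For $I\subset\{1,\dots,n\}$, the *ranking based on $I$* lists $1,\dots,p$ in decreasing order of $\hat\omega_j((\mathbf Z_i)_{i\in I})$. Tied indices are put in uniformly random order, with fresh randomness for each ranking. The first $k$ entries form the *top-$k$ set* $\mathcal R_k(I)$. We say that a set $\mathcal A$ *heads* the ranking if $\mathcal R_{|\mathcal A|}(I)=\mathcal A$.

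Fan and Lv (2008) use a single ranking, by marginal correlation, to screen covariates. Hall and Miller (2009) bootstrap the rank of each covariate. Meinshausen and Bühlmann (2010) and Shah and Samworth (2013) retain the covariates that a base procedure selects on many subsamples. Baranowski, Chen and Fryzlewicz (2020), hereafter BCF, instead record how often whole sets head the subsample rankings; see also Baranowski (2016). Their procedure, ranking-based variable selection (RBVS), locates the set size at which these frequencies collapse. Petti, Niglio and Restaino (2024) adapt it to copula survival models.

The main theorem of BCF states that RBVS returns $\mathcal S$ outside an event of exponentially small probability. Their proof, the only one known to us, treats the frequencies as estimates of probabilities. The candidate sets are too numerous for a common tail bound to be applied to each of them. BCF therefore pack them into groups of small total probability, apply a binomial tail inequality to each group, and tune two thresholds to the exponents in the assumptions.

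Our proof takes the union bound over *subsamples* instead. If some set heads $\ell$ rankings, then those $\ell$ rankings agree with one another. For independent rankings, if no set of size $k$ has probability above $\theta$, the chance that $\ell$ given top-$k$ sets agree is at most $\theta^{\ell-1}$, however many candidate sets there are. This is the classical first-moment calculation for multiple coincidences in the birthday problem; see von Mises (1939), Suzuki et al. (2006) and, for unequal probabilities, Schulte-Geers (2014, Sec. 4.4). Our contribution is the observation that this calculation, with a single cutoff at the square root of the number of rankings, is enough for the full theorem.

Section 2 describes the estimator, states the theorem, and compares the two arguments. The Appendix contains the proofs, which invoke no outside result.

### 1.1. Motivating example

The square-root cutoff is already visible when the scores are error-free.

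**Example 1.** Let $\mathcal S=\{1\}$, with $\hat\omega_1=\omega_1=1$ and $\hat\omega_j=\omega_j=0$ for $j\ge2$. Every ranking then consists of the index $1$, followed by a uniformly random permutation of the others.

Take $N$ such rankings, and let $N_k$ be the largest number of them that share a top-$k$ set. The simplest version of RBVS estimates $|\mathcal S|$ by minimizing $N_{k+1}/N_k$. Here $N_1=N$, while $N_2$ is the largest number of people with a common birthday, among $N$ people and $p-1$ possible birthdays. The correct size $k=1$ has ratio $N_2/N$. Its competitor $k=2$ has ratio at least $1/N_2$, because $N_3\ge1$. Hence $k=1$ beats $k=2$ whenever $N_2<\sqrt N$.

## 2. Consistency of RBVS

### 2.1. Notation

Write $s=|\mathcal S|$. Fix a subsample size $m\le n$ and a number of rounds $B\ge1$, and put
$$r=\lfloor n/m\rfloor,\qquad N=Br.$$
Let $\pi(\mathcal A)$ be the probability that $\mathcal A$ heads the ranking based on $\{1,\dots,m\}$; BCF denote it by $\pi_{m,n}(\mathcal A)$. For each $k\le p$, we have $\sum_{|\mathcal A|=k}\pi(\mathcal A)=1$. The notation $x_n\asymp y_n$ means that $x_n/y_n$ stays bounded away from zero and infinity.

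### 2.2. The RBVS algorithm in terms of counts

In each round $b=1,\dots,B$, RBVS draws disjoint $m$-element sets $I_{b1},\dots,I_{br}\subset\{1,\dots,n\}$ uniformly at random, independently of the data and of the other rounds. It then computes the ranking based on each set.

*The $r$ rankings within one round are i.i.d., with the law of the ranking based on $\{1,\dots,m\}$.* Indeed, this holds conditionally on the index sets, because the rankings use disjoint blocks of i.i.d. observations. Rankings from different rounds may be dependent.

Let $\hat{\mathcal A}_k$ be a $k$-element set that heads the largest number of the $N$ rankings, and let $N_k$ be that number. Thus
$$N_0=N,\qquad 1\le N_k\le N.$$
Given $\tau\in(0,1]$ and a positive integer $k_{\max}\le p$, the output of RBVS is
$$\hat{\mathcal S}=\hat{\mathcal A}_{\hat s},\qquad \hat s=\operatorname*{argmin}_{0\le k<k_{\max}}T_k,\qquad T_k=\frac{N_{k+1}^{\tau}}{N_k}.\tag{2.1}$$
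Ties in the choice of $\hat{\mathcal A}_k$ or $\hat s$ may be resolved in any way. BCF use the frequencies $N_k/N$ in place of $N_k$. This multiplies every $T_k$ by $N^{1-\tau}$, so (2.1) is the estimator defined by their equations (2.4) and (2.5).

### 2.3. Theoretical results

We work with i.i.d. observations under the assumptions of BCF, and keep their numbering.

**(A1)** There is $\vartheta>0$ such that, for every $c_\vartheta>0$ and all $n$,
$$\max_{j\le p}\mathbb P\big(|\hat\omega_j(\mathbf Z_1,\dots,\mathbf Z_m)-\omega_j|\ge c_\vartheta m^{-\vartheta}\big)\le C_\vartheta\exp(-m^\gamma),$$
with positive constants $C_\vartheta$ and $\gamma$.

**(A2)** $p\le C_1\exp(n^{b_1})$, where $C_1>0$ and $0<b_1<\gamma$.

**(A3)** $m\asymp n^{b_2}$, where $0<b_2<1$ and $\gamma b_2>b_1$.

**(A4)** The set $\mathcal S$, possibly empty, is the same for all $n$. Each $a\notin\mathcal S$ lies in a set $\mathcal M_a\subset\{1,\dots,p\}\setminus\mathcal S$ whose scores $\hat\omega_j(\mathbf Z_1,\dots,\mathbf Z_m)$, $j\in\mathcal M_a$, are exchangeable. Moreover, $M:=\min_{a\notin\mathcal S}|\mathcal M_a|\ge C_3n^{b_3}$, where $C_3>0$ and $b_3/2<1-b_2<b_3$.

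**(A5)** $\min_{j\in\mathcal S}\omega_j-\max_{j\notin\mathcal S}\omega_j\ge c_\eta m^{-\eta}$ for all $n$, where $c_\eta>0$ and $0<\eta\le\vartheta$.

**(A6)** $B=O(1)$.

**(A7)** $s<k_{\max}\le C_4n^{b_4}$, where $C_4>0$ and $b_4<b_3$.

One point of indexing needs comment. As printed in BCF, (A7) also permits $k_{\max}=s$. In that case (2.1) never considers $k=s$, and so cannot return $\mathcal S$. The proof in BCF minimizes over $0\le k\le k_{\max}$ instead. That version, including the case $k_{\max}=s$, is also covered below: replace $k_{\max}$, $C_4$ and $b_4$ by $k_{\max}+1$, $C_4+1$ and $\max(b_4,0)$.

**Theorem 1.** *Under* (A1)–(A7)*, for every $\tau\in(0,1]$ and every*
$$0<\beta<\min\Big\{\gamma b_2,\ \frac{1-b_2}{2}\Big\},\tag{2.2}$$
*we have $\mathbb P(\hat{\mathcal S}\ne\mathcal S)=o\big(\exp(-n^\beta)\big)$ as $n\to\infty$.*

This contains Theorem 1 of BCF, which asserts the rate $o(\exp(-C_\beta n^\beta))$ for some $\beta,C_\beta>0$.

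The proof gives a finite-sample statement. Whenever
$$N\ge4^s\qquad\text{and}\qquad M\ge k_{\max}+2r,\tag{2.3}$$
we have
$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\le C_\vartheta Np\exp(-m^\gamma)+Nk_{\max}\,2^{\,1-\sqrt{r/B}},\tag{2.4}$$
where $C_\vartheta$ corresponds to $c_\vartheta=c_\eta/2$.

Three extensions follow at no extra cost. First, the inequality $b_3/2<1-b_2$ in (A4) is never used, and may be deleted. Second, $\mathcal S$ may vary with $n$, provided that $4^s\le N$. Third, (A6) may be relaxed to $B=O(n^{b_5})$ with $0\le b_5<1-b_2$, if $(1-b_2)/2$ is replaced by $(1-b_2-b_5)/2$ in (2.2).

The next result, which is not needed for Theorem 1, shows that the exponent $(1-b_2)/2$ cannot be increased in general. We make no such claim for $\gamma b_2$.

**Proposition 1.** *In Example* 1*, take $m=\lfloor n^{b_2}\rfloor$ and $p=\lceil n^{b_3}\rceil+1$, where $0<b_2<1$ and $b_3/2<1-b_2<b_3$. Let $B=1$, $k_{\max}=3$ and $\tau=1$. Then* (A1)–(A7) *hold, and there is $C>0$ such that, for all large $n$,*
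$$\mathbb P(\hat{\mathcal S}\ne\mathcal S)\ge\exp\big(-Cn^{(1-b_2)/2}\log n\big).$$

### 2.4. Relation to the original proof

Three elementary ingredients are taken from BCF, and are proved again in the Appendix. They are the union bound that places $\mathcal S$ at the head of one ranking, the bound on $\pi(\mathcal A)$ from exchangeability, and the comparison of $T_s$ with $T_k$, by the pigeonhole principle for $k<s$ and by $N_{k+1}\ge1$ for $k>s$.

The difference lies in the passage from probabilities to observed frequencies, which takes up most of the original proof. BCF use the binomial inequality of Hoeffding (1963) (their Lemma 1), a packing argument (Lemma 2), and a maximal inequality derived from the two (Lemma 3). They apply these with thresholds $t_1=n^{(-b_3+\Delta)/2}$ and $t_2=t_1^2$, where $\Delta=(b_2+b_3-1)/2$, and simplify the outcome using logarithmic inequalities of Topsøe (2004). A separate binomial estimate controls the frequency of $\mathcal S$. All of this is replaced here by the two union bounds (A.1) and (A.3).

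The exponents displayed in the original proof are $\gamma b_2(1-b_2)/2$ and $1-b_2-b_3/2$. Under (A3) and (A4), each is strictly smaller than its counterpart in (2.2).

## A. Proofs

### A.1. Proof of Theorem 1

*Proof.* By (A3), (A4) and (A7), $r\asymp n^{1-b_2}\to\infty$, and both $r$ and $k_{\max}$ are $o(M)$. We may therefore assume (2.3). Consider the events
$$\mathcal E_1=\{\mathcal S\text{ heads all }N\text{ rankings}\},\qquad \mathcal E_2=\{N_k<\sqrt N\text{ for all }s<k\le k_{\max}\}.$$

**Step 1: $\hat{\mathcal S}=\mathcal S$ on $\mathcal E_1\cap\mathcal E_2$.** On this event $\hat{\mathcal A}_s=\mathcal S$ and $N_s=N$, so it suffices to show that $T_k>T_s$ for $k\ne s$.

If $k<s$, every top-$(k+1)$ set is one of the $2^s$ subsets of $\mathcal S$. Hence $N_{k+1}\ge N/2^s\ge\sqrt N>N_{s+1}$. Since also $N_k\le N_s$, we obtain $T_k>T_s$. If $s<k<k_{\max}$, then
$$T_k\ge\frac1{N_k}>\frac1{\sqrt N}>\frac{N_{s+1}}N\ge T_s .$$

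**Step 2: the probability of $\mathcal E_1^c$.** By (A5) and $\eta\le\vartheta$, the set $\mathcal S$ heads a ranking whenever all $p$ scores on that subsample satisfy $|\hat\omega_j-\omega_j|<c_\eta m^{-\vartheta}/2$. Summing the bound in (A1) over the $N$ subsamples and $p$ scores gives
$$\mathbb P(\mathcal E_1^c)\le C_\vartheta Np\exp(-m^\gamma).\tag{A.1}$$

**Step 3: the probability of $\mathcal E_2^c$.** Fix $s<k\le k_{\max}$. Any $k$-element set $\mathcal A$ contains some $a\notin\mathcal S$. If $\mathcal A$ heads a ranking, then $a$ comes first among the indices in $\{a\}\cup(\mathcal M_a\setminus\mathcal A)$. There are at least $M-k_{\max}\ge2r$ such indices. Each is equally likely to come first, because their scores are exchangeable and ties are broken uniformly. Hence
$$\pi(\mathcal A)\le\frac1{2r}.\tag{A.2}$$

If $N_k\ge\sqrt N$, then by the pigeonhole principle one of the $B$ rounds contains $\ell:=\lceil\sqrt N/B\rceil=\lceil\sqrt{r/B}\rceil$ rankings with the same top-$k$ set. Rankings within a round are i.i.d., so any $\ell$ given ones have the same top-$k$ set with probability $\sum_{|\mathcal A|=k}\pi(\mathcal A)^\ell$. Using (A.2) and $\sum_{|\mathcal A|=k}\pi(\mathcal A)=1$, we obtain
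$$\mathbb P(N_k\ge\sqrt N)\le B\binom r\ell\sum_{|\mathcal A|=k}\pi(\mathcal A)^\ell\le\frac{Br^\ell}{(2r)^{\ell-1}}=N\,2^{1-\ell}.\tag{A.3}$$

By Step 1, summing (A.3) over $k$ and adding (A.1) proves (2.4). In the first term of (2.4), $\log(Np)=O(n^{b_1})$ and $m^\gamma\asymp n^{\gamma b_2}$, with $\gamma b_2>b_1$. In the second, $\log(Nk_{\max})=O(\log n)$ and $\sqrt{r/B}\asymp n^{(1-b_2)/2}$. Both terms are therefore $o(\exp(-n^\beta))$ for every $\beta$ satisfying (2.2). ∎

### A.2. Proof of Proposition 1

*Proof.* The scores have no estimation error, so (A1)–(A3) hold with $\vartheta=1$, $\gamma=1/b_2$ and $b_1=1/2$. Assumptions (A4)–(A7) hold with $\mathcal M_a=\{2,\dots,p\}$, $\eta=c_\eta=1$ and $b_4=0$.

Put $q=p-1$ and $h=\lfloor\sqrt r\rfloor+1$, and take $n$ large, so that $h\le r$ and $q\ge2$. Let $\mathcal F$ be the event that the first $h$ rankings all have the index $2$ in second place. Then $\mathbb P(\mathcal F)=q^{-h}$.

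Conditionally on $\mathcal F$, the $r$ rankings remain independent. The top-3 set of each of the first $h$ is uniform over $q-1$ possibilities, and that of each remaining ranking is uniform over $\binom q2$ possibilities. Since $r=o(q)$, a union bound over pairs of rankings gives
$$\mathbb P(N_3>1\mid\mathcal F)\le\frac{\binom h2}{q-1}+\frac{\binom r2}{\binom q2}\to0 .$$
On $\mathcal F\cap\{N_3=1\}$, we have $N_1=r$ and $N_2>\sqrt r$. Thus $T_2=1/N_2<N_2/r=T_1$, and $\hat s\ne1$. It follows that $\mathbb P(\hat{\mathcal S}\ne\mathcal S)\ge q^{-h}/2$ for large $n$. Finally, $h\log q=O(n^{(1-b_2)/2}\log n)$. ∎
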